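# A Sharp Threshold for Manifold Identification in Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging (RDA) is known to reach the optimal manifold of a regularized stochastic learning problem, but the available iteration bounds grow polynomially with the dimension. This paper asks how long identification actually takes when irrelevant features are added to a fixed problem, and whether it takes more samples than batch optimization. We consider Lipschitz losses, Gaussian irrelevant features, and a broad class of norms. We show that the first arrival at the manifold and the last miss occur at asymptotically the same time, and we compute this time with its constant. For $\ell_1$-regularized logistic regression with $N$ irrelevant features and any fixed damping constant, it is $\lambda^{-2}\ln N$, whatever the signal. This is more than twice the batch threshold. Heavier damping can halve the time, but no damping constant matches the batch method. We also show that the logarithmic order persists without Gaussian or independent features.

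**Keywords:** regularization, dual averaging, manifold identification, sharp threshold, Gaussian width.

## 1. Introduction

Online methods for regularized learning process one sample at a time, and some of them also reproduce the structure of the solution, such as its sparsity pattern. Lee and Wright (2012) proved that RDA has this property. They proposed running it until the optimal manifold appears, then continuing with a local method on that manifold.

This strategy is most attractive when the manifold has much lower dimension than the full space. That is also where the existing guarantees say least, since they depend on the Euclidean norm of a sampled gradient. We therefore hold the manifold fixed, let the ambient dimension grow, and determine the identification time.

### 1.1 Problem Setting and Regularized Dual Averaging

The problem is

$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E_\xi F(w;\xi). \tag{1}$$

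Given i.i.d. samples $\xi_1,\xi_2,\dots$, the RDA method (Nesterov, 2009; Xiao, 2010) starts from $w_1=0$ and sets $g_t=\nabla F(w_t;\xi_t)$, $\bar g_t=\frac1t\sum_{j\le t}g_j$, and

$$w_{t+1}=\arg\min_w\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\beta_t}{2t}\|w\|^2\Big\},\qquad \beta_t=\gamma\sqrt t. \tag{2}$$

We call $\gamma>0$ the *damping constant*. The batch alternative is the sample average approximation

$$\min_w\ \frac1t\sum_{j\le t}F(w;\xi_j)+\Psi(w). \tag{3}$$

### 1.2 The Identification Time

Consider logistic regression with $\Psi=\lambda\|\cdot\|_1$, a fixed set of informative features, and $N$ irrelevant standard Gaussian features. Let $\gamma=N^{\kappa+o(1)}$ with $0\le\kappa\le\frac12$. A fixed $\gamma$ has $\kappa=0$, and the choice that minimizes the usual regret bound has $\kappa=\frac12$. Our main result, Theorem 6, implies that RDA discards the irrelevant features, for the first time and for good, after

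$$\Big(\frac{1+\sqrt{9-16\kappa}}{4}+o(1)\Big)\frac{\ln N}{\lambda^2} \tag{4}$$

iterations. For the batch method, the constant in (4) is below $\frac12$ whenever the solution is nonzero (Section 5).

The delay comes from a feedback effect. While the irrelevant weights are large, the predictions of RDA are coin flips. Coin flips produce large residuals, and large residuals feed the noise in $\bar g_t$ that keeps the irrelevant weights nonzero. With fixed $\gamma$ this phase lasts essentially until identification, which is why the signal does not appear in (4).

Theorem 6 also covers other Lipschitz losses, correlation among the irrelevant features, and other norms. Section 6 gives a bound of the same order, without the exact constant, for general smooth problems with sub-Gaussian noise.

### 1.3 Earlier Work

Lee and Wright (2012), building on Hare and Lewis (2004), bound the probability of missing the manifold by a multiple of $t^{-1/4}$ for most $t$. The multiple grows with the squared norm of the sampled gradients, which is of order $n$ for dense features. The iteration bounds of Sun et al. (2019) and Dai et al. (2023) also rest on Euclidean bounds for the gradient error. Duchi and Ruan (2021) and Qiu et al. (2023) prove almost sure finite identification for related methods. Chao and Cheng (2019) derive diffusion limits for RDA in fixed dimension.

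Logarithmic dependence on $n$ is known for methods that are tuned to the dimension. Agarwal et al. (2012) obtain it for the estimation error with non-Euclidean prox-functions. The closest work is that of Steinhardt et al. (2014). They threshold the gradient sum at a level of order $\sqrt{t\ln n}$ and show, under an irrepresentability condition, that irrelevant features never enter the model. In (2) those features enter at once, and the question is when they leave.

For the batch lasso, Wainwright (2009) found the sharp threshold for support recovery, and Section 5 uses his witness argument. Thresholds expressed through Gaussian widths are familiar in batch convex recovery (Amelunxen et al., 2014). We know of no earlier sharp threshold for identification by an online method.

### 1.4 Notation and Terminology

We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance. In Sections 2–5, limits are taken as $N\to\infty$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and "with high probability" means with probability tending to one.

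We often use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever exceeds $y$ with probability at most $m/y$.

## 2. Assumptions and Basic Results

We describe the model, check its assumptions for standard regularizers, and define the threshold.

### 2.1 Loss and Features

Write $w=(a,v)\in\mathbb R^k\times\mathbb R^N$ and $\xi=(x,c,\zeta)$, and let

$$F(w;\xi)=\ell\big(c+\langle a,x\rangle+\langle v,\zeta\rangle\big),\qquad \Psi(w)=\psi(a)+\lambda\,\Omega(v),$$

where $\Omega$ is a norm on $\mathbb R^N$. Only $\Omega$, $\gamma$, and the law of $\zeta$ depend on $N$.

**Assumption 1** *The loss $\ell$ is convex and differentiable, with bounded derivative. The pair $(x,c)$ is integrable, and $\ell'(c)\ne0$ almost surely. The vector $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $(x,c)$. The function $\psi$ is finite and convex, with $\psi\ge\psi(0)=0$, and $\phi(\cdot,0)$ has a unique minimizer $a^*$.*

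By Jensen's inequality, the solution of (1) is $w^*=(a^*,0)$. We study

$$\mathcal M:=\{(a,v)\mid v=0\},\qquad T^-:=\min\{t\ge1\mid w_{t+1}\in\mathcal M\},\qquad T^+:=\sup\{t\mid w_{t+1}\notin\mathcal M\}.$$

The set $\mathcal M$ is the optimal manifold when $\psi$ is smooth near $a^*$, and it contains the optimal manifold otherwise.

Three mean squared residuals govern the results:

$$\nu:=\tfrac12\big(\ell'(-\infty)^2+\ell'(+\infty)^2\big),\qquad \nu_0:=\mathbb E\,\ell'(c)^2,\qquad \nu^*:=\mathbb E\,\ell'(c+\langle a^*,x\rangle)^2.$$

They correspond to a huge prediction of random sign, the zero prediction, and the optimal prediction. Since $\ell'$ is monotone, $\ell'^2\le2\nu$ everywhere.

For logistic regression, we multiply all features by the label $y\in\{\pm1\}$ and take $c=0$ and $\ell(m)=\ln(1+e^{-m})$. Then $\nu=\frac12$ and $\nu_0=\frac14$. For Huber regression with cutoff $M$, the offset $c$ is minus the response, and $\nu=M^2$.

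### 2.2 Regularizer and Damping

Let $\|\cdot\|_*$ be the dual norm of $\Omega$, and let $\mathbb B$ be its unit ball. Define

$$\omega:=\mathbb E\|\zeta\|_*,\qquad t_*:=\omega^2/\lambda^2,\qquad \rho(s):=\mathbb E\operatorname{dist}(\zeta,s\omega\mathbb B).$$

**Assumption 2** *There are constants $C_0\ge1$ and $s_0\in[0,1]$ such that:*

- (i) *$\Sigma\succeq I/C_0$, and for all $u$ we have $\|u\|_*\le\|u\|$ and $\|\Sigma u\|_*\le C_0\|u\|_*$;*
- (ii) *$\omega\to\infty$, and $\rho(s)/\omega\to\infty$ for each $s\in(0,1)$;*
- (iii) *$\rho(s)/\gamma\to\infty$ for $0<s<s_0$, and $\rho(s)/\gamma\to0$ for $s_0<s<1$.*

Part (i) implies $\Sigma\preceq C_0I$. Part (ii) says that the noise exceeds any level below its dual norm in many directions at once. Part (iii) records the strength of the damping. For bounded $\gamma$ it holds automatically, with $s_0=1$.

**Lemma 1** *Assumption 2 holds in the following cases.*

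- (a) *$\Omega=\|\cdot\|_1$, and $\Sigma\succeq I/C_0$ has unit diagonal and absolute row sums at most $C_0$. Moreover, $\ln\gamma/\ln N$, clipped to $[0,\frac12]$, tends to $\kappa$. Here $\omega^2\sim2\ln N$ and $s_0^2=1-2\kappa$.*
- (b) *$\Omega$ is the group $\ell_1$ norm with $m\to\infty$ groups of size $p$, where $p/\ln m\to\infty$. Moreover, $\Sigma=I$ and $\gamma=o(\sqrt N)$. Here $\omega^2\sim p$ and $s_0=1$.*
- (c) *$\Omega$ is the nuclear norm on $d\times d$ matrices, $\Sigma=I$, and $\gamma=o(d)$. Here $\omega^2\sim4d$ and $s_0=1$.*

**Proof** Part (i) of the assumption is immediate in each case.

(a) Let $u=(s+o(1))\sqrt{2\ln N}$ with $0<s<1$. The variable $\operatorname{dist}(\zeta,u\mathbb B)^2=\sum_i(|\zeta_i|-u)_+^2$ has mean $N^{1-s^2+o(1)}$. Its square root has variance at most $C_0$, by the Gaussian Poincaré inequality. Hence $\|\zeta\|_\infty>u$ with high probability. Together with the standard bound $\omega^2\le2\ln(2N)$, this gives $\omega^2\sim2\ln N$, and then $\rho(s)=N^{(1-s^2)/2+o(1)}$.

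(b) Gaussian concentration gives $\omega\sim\sqrt p$. The Cauchy–Schwarz inequality over the groups gives $\rho(s)\ge(1-s-o(1))\sqrt{mp}$.

(c) The mean of the largest singular value is asymptotic to $2\sqrt d$. By the quarter-circle law, a positive fraction of the singular values exceed $(1+s)\sqrt d$. Thus $\rho(s)$ is at least a positive multiple of $d$. ∎

### 2.3 The Threshold

We measure time by $\alpha=t/t_*$. Put $\alpha_0:=s_0^2\nu$ and

$$\bar V(\alpha):=\nu\min(\alpha,\alpha_0)+\nu_0(\alpha-\alpha_0)_+ .$$

The ratio $\alpha^2/\bar V(\alpha)$ equals $\alpha/\nu$ up to $\alpha_0$, where its value is $s_0^2\le1$. It continues to increase strictly, because for $\alpha>\alpha_0$,

$$2\bar V(\alpha)-\alpha\nu_0=(2\nu-\nu_0)\alpha_0+\nu_0(\alpha-\alpha_0)>0.$$

The ratio therefore equals one at exactly one point, namely

$$\alpha^*:=\tfrac12\Big(\nu_0+\sqrt{\nu_0^2+4s_0^2\,\nu(\nu-\nu_0)}\Big). \tag{5}$$

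In particular, $\alpha^*=\nu$ when $s_0=1$, and $\alpha^*=\nu_0$ when $s_0=0$.

## 3. Stochastic Behavior of the Dual Average

Assumptions 1 and 2 are in force in Sections 3–5. Define

$$r_t:=-\ell'\big(c_t+\langle a_t,x_t\rangle+\langle v_t,\zeta_t\rangle\big),\qquad z_t:=\sum_{j\le t}r_j\zeta_j,\qquad V_t:=\sum_{j\le t}r_j^2 .$$

Thus $z_t$ is the irrelevant block of $-t\bar g_t$. By (2), the vector $\beta_tv_{t+1}$ is $z_t$ minus its projection onto $\lambda t\mathbb B$. Consequently,

$$\beta_t\|v_{t+1}\|=\operatorname{dist}(z_t,\lambda t\mathbb B),\qquad \beta_t\|v_{t+1}\|_*\le\|z_t\|_*+\lambda t,\qquad \langle z_t,v_{t+1}\rangle\ge\lambda t\,\Omega(v_{t+1}). \tag{6}$$

Proximal maps of multiples of $\psi$ are nonexpansive and fix the origin, so

$$\beta_t\|a_{t+1}\|\le\sqrt{2\nu}\sum_{j\le t}\|x_j\|. \tag{7}$$

### 3.1 A Brownian Representation

The residual $r_t$ depends on $\zeta_t$ through a single direction. We separate that direction and embed the rest in a Brownian motion by the classical time change. Let $\sigma_t:=\|\Sigma^{1/2}v_t\|$ and $\theta_t:=\Sigma^{1/2}v_t/\sigma_t$, with $\theta_t:=0$ if $v_t=0$.

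**Lemma 2** *The algorithm can be realized together with a Brownian motion $Z$ of covariance $\Sigma$ so that*

$$z_t=Z(V_t)+\Sigma^{1/2}K_t,\qquad K_t:=\sum_{j\le t}r_j(\chi_j-\chi_j')\theta_j,\qquad r_t=-\ell'\big(c_t+\langle a_t,x_t\rangle+\sigma_t\chi_t\big).$$

*Here $\chi_t$ and $\chi'_t$ are standard normal. The variables $w_{t+1}$, $K_t$, $V_t$, and $Z(V_t)$ are adapted to a filtration $\mathcal F_t$ that contains $(x_j,c_j,\chi_j,\chi'_j)_{j\le t}$. The objects $\mathcal F_{t-1}$, $(x_t,c_t)$, $\chi_t$, and $\chi_t'$ are independent.*

**Proof** Take an i.i.d. sequence $(x_t,c_t,\chi_t)$, an independent standard Brownian motion $W$ in $\mathbb R^N$, and an independent supply of standard Gaussian vectors. Given $w_t$, define $r_t$ by the formula above. Let $\tilde\zeta_t=(W(V_t)-W(V_{t-1}))/r_t$, using a vector from the supply if $r_t=0$.

The value of $r_t$ is determined by the triples, the earlier vectors $\tilde\zeta_j$, and nothing about $W$ after the stopping time $V_{t-1}$. By the strong Markov property, the $\tilde\zeta_t$ are i.i.d. standard Gaussian and independent of all the triples. Let $\mathcal F_t$ be generated by $(x_j,c_j,\chi_j,\tilde\zeta_j)_{j\le t}$.

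Set $\chi'_t=\langle\theta_t,\tilde\zeta_t\rangle$, or let $\chi_t'$ be the first entry of $\tilde\zeta_t$ if $\theta_t=0$. Define

$$\zeta_t=\Sigma^{1/2}\big(\tilde\zeta_t+(\chi_t-\chi'_t)\theta_t\big).$$

Given $\mathcal F_{t-1}$ and $(x_t,c_t)$, this vector has law $\mathcal N(0,\Sigma)$, and $\langle v_t,\zeta_t\rangle=\sigma_t\chi_t$. The claim follows with $Z=\Sigma^{1/2}W$. ∎

The clock $V_t$ is random, so we need estimates for $Y(u):=Z(u)/\sqrt u$ that are uniform in $u$.

**Lemma 3** *Fix $s\in(0,1)$ and $0<\epsilon<\min(s,1-s)$. With high probability, for all $u\in[\omega^{-1},\omega^3]$,*

$$\|Y(u)\|_*\le(1+\epsilon)\omega,\qquad \rho(s+\epsilon)-\omega\le\operatorname{dist}(Y(u),s\omega\mathbb B)\le\rho(s-\epsilon)+\omega,$$

*and $\|Z(u)\|_*\le\epsilon u$ for all $u\ge\omega^3$.*

**Proof** See Appendix A. ∎

### 3.2 Size of the Iterates

The ratio of the threshold $\lambda t$ to the noise level $\omega\sqrt{V_t}$, and its passage times, are

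$$S_t:=\frac{t}{\sqrt{t_*V_t}},\qquad \tau_s:=\min\{t\ge1\mid S_t>s\}.$$

Since $V_t\le2\nu t$, we have

$$S_t^2\ge t/(2\nu t_*). \tag{8}$$

In particular, $\tau_s\le2\nu t_*+1$ for $s<1$.

**Lemma 4** *There is a finite random variable $\Gamma$, whose law does not depend on $N$, such that the following hold for each $s\in(0,1)$.*

- (i) *With high probability, $V_t\ge t/\Gamma$ for $t\le\tau_s$, and $v_{t+1}\ne0$ for $1\le t<\tau_s$. Moreover, $\|v_{t+1}\|_*/\|v_{t+1}\|=o_P(1)$ uniformly over $1\le t<\tau_s$.*
- (ii) *If $s<s_0$, then $(1+\|a_{t+1}\|)/\|v_{t+1}\|=o_P(1)$ uniformly over $1\le t<\tau_s$.*
- (iii) *If $s>s_0$, then $\|w_{t+1}\|=o_P(1)$ uniformly over those $t\le8\nu t_*$ with $S_t\ge s$.*

**Proof** Let $b_j:=\ell'(c_j)^2$ if $\chi_j\operatorname{sgn}\ell'(c_j)\ge\|x_j\|$, and $b_j:=0$ otherwise. These variables are i.i.d. with positive mean, and $V_1=\ell'(c_1)^2>0$. By the strong law of large numbers, there is a smallest finite $\Gamma$ such that for all $t$,

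$$\sum_{j\le t}\big(\|x_j\|+|\chi_j|+|\chi'_j|\big)\le\Gamma t,\qquad V_1+\sum_{j=2}^tb_j\ge t/\Gamma. \tag{9}$$

For $1\le t\le8\nu t_*$ we have $t=O(\omega\sqrt t)$, so (9) gives $\|K_t\|=O_P(\omega)\sqrt t$ uniformly. With high probability, $V_t\in[\omega^{-1},\omega^3]$ throughout this range. From (6), (7), and Lemmas 2 and 3, uniformly in this range,

$$\gamma\|a_{t+1}\|+\gamma\|v_{t+1}\|_*=O_P(\omega),\qquad \gamma\|v_{t+1}\|=\sqrt{V_t/t}\ \operatorname{dist}\big(Y(V_t),S_t\omega\mathbb B\big)+O_P(\omega). \tag{10}$$

We show by induction that $V_t\ge V_1+\sum_{j=2}^tb_j$ for $t\le\tau_s$. Suppose that this holds at some $t<\tau_s$. Then (9), (10), and Lemma 3 give

$$\gamma\|v_{t+1}\|\ge\Gamma^{-1/2}\rho(s+\epsilon)-O_P(\omega). \tag{11}$$

By Assumption 2(ii), on a single event of high probability, (10) and (11) imply $\sigma_{t+1}>\|a_{t+1}\|$. If $b_{t+1}>0$, the quantity $\langle a_{t+1},x_{t+1}\rangle+\sigma_{t+1}\chi_{t+1}$ is then zero or has the sign of $\ell'(c_{t+1})$. Monotonicity of $\ell'$ gives $r_{t+1}^2\ge b_{t+1}$, which completes the induction.

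Part (i) now follows from (9)–(11). Part (ii) follows by taking $s+\epsilon<s_0$.

For (iii), take $s-\epsilon>s_0$. Then (10) and Lemma 3 give $\gamma\|w_{t+1}\|\le\sqrt{2\nu}\,\rho(s-\epsilon)+O_P(\omega)$. This is $o_P(\gamma)$ by parts (ii) and (iii) of Assumption 2. ∎

### 3.3 The Accumulated Variance

In case (ii) of Lemma 4 the irrelevant features determine the prediction, and in case (iii) the prediction is nearly zero. These two cases determine the clock.

**Theorem 5** *We have $V_t/t_*=\bar V(t/t_*)+o_P(1)$ uniformly for $t\le\alpha^*t_*$. For each $\epsilon>0$ there are $s<1$ and $b>0$ such that, with high probability,*

$$\tau_s>(\alpha^*-\epsilon)t_*,\qquad S_t\ge1+b\quad\text{for all }t\ge(\alpha^*+\epsilon)t_* . \tag{12}$$

**Proof** Let $Q(a,\sigma):=\mathbb E\,\ell'(c+\langle a,x\rangle+\sigma\chi)^2$. By dominated convergence, $Q\to\nu$ as $\sigma/(1+\|a\|)\to\infty$, and $Q\to\nu_0$ as $(a,\sigma)\to0$. The difference $V_t-\sum_{j\le t}Q(a_j,\sigma_j)$ is a martingale with bounded increments. It is therefore $o_P(t_*)$, uniformly for $t\le8\nu t_*$.

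For any $s\in(0,1)$, the definition of $\tau_s$ and Lemma 4(i) give, with high probability,

$$\tau_s>s^2t_*\,V_{\tau_s}/\tau_s\ge s^2t_*/\Gamma. \tag{13}$$

*Up to time $\alpha_0t_*$.* There is nothing to prove if $s_0=0$, so let $0<s<s_0$. Lemma 4(ii) gives $V_t=\nu t+o_P(t_*)$ for $t\le\tau_s$. Then (13) gives first $V_{\tau_s}/\tau_s=\nu+o_P(1)$, and next $\tau_s\ge(s^2\nu-o_P(1))t_*$. The increments of $V_t$ are bounded, so letting $s\uparrow s_0$ yields $V_t=\nu t+o_P(t_*)$ for $t\le\alpha_0t_*$.

*After time $\alpha_0t_*$.* Let $\alpha=t/t_*\in[\alpha_0+\epsilon,8\nu]$. Since $r_j^2\le2\nu$, we have $V_t/t_*\le\nu(2\alpha-\alpha_0)+o_P(1)$. Therefore

$$S_t^2\ge\frac{\alpha^2}{\nu(2\alpha-\alpha_0)}-o_P(1)=s_0^2+\frac{(\alpha-\alpha_0)^2}{\nu(2\alpha-\alpha_0)}-o_P(1)\ge s_0^2+\frac{\epsilon^2}{16\nu^2}-o_P(1). \tag{14}$$

If $s_0=1$, then $\alpha^*=\alpha_0$, and (14) and (8) give the second claim in (12).

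If $s_0<1$, then (14) allows us to apply Lemma 4(iii) throughout this range, so $Q(a_{t+1},\sigma_{t+1})=\nu_0+o_P(1)$ there. Letting $\epsilon\downarrow0$ gives $V_t/t_*=\bar V(t/t_*)+o_P(1)$ for all $t\le8\nu t_*$. The second claim in (12) follows from (8) and the monotonicity shown in Section 2.3.

Finally, choose $s<1$ larger than the value of $\alpha/\sqrt{\bar V(\alpha)}$ at $\alpha^*-\epsilon$. With high probability, $S_t<s$ for $s^2t_*/\Gamma\le t\le(\alpha^*-\epsilon)t_*$. Together with (13), this gives the first claim in (12). ∎

For classification, Lemma 4(ii) and this proof show that the test error of $w_{t+1}$ is $\frac12+o_P(1)$ for $1\le t\le(\alpha_0-\epsilon)t_*$.

## 4. Manifold Identification

Theorem 5 locates the time at which the Brownian part of $z_t$ enters $\lambda t\mathbb B$. We now show that the feedback term $K_t$ does not shift this time.

### 4.1 The Sharp Threshold

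**Theorem 6 (Identification Time)** *Suppose that Assumptions 1 and 2 hold, and define $\alpha^*$ by (5). Then*

$$\frac{\lambda^2T^-}{\omega^2}\to\alpha^*\qquad\text{and}\qquad\frac{\lambda^2T^+}{\omega^2}\to\alpha^*\qquad\text{in probability.}$$

*For bounded $\gamma$, both times are $(\nu+o_P(1))\,\omega^2/\lambda^2$, regardless of $\psi$ and of the law of $(x,c)$.*

**Proof** By (12) and Lemma 4(i), $T^->(\alpha^*-\epsilon)t_*$ with high probability. Since $T^-\le T^++1$, it remains to bound $T^+$ from above.

*Feedback before the threshold.* Let $t_1:=\lfloor\alpha^*t_*\rfloor$. Assumption 2(i) gives $\|\Sigma^{1/2}\theta_j\|_*\le\sqrt{C_0}$ for all $j$. When $v_j\ne0$, it also gives

$$\|\Sigma^{1/2}\theta_j\|_*=\|\Sigma v_j\|_*/\sigma_j\le C_0^{3/2}\,\|v_j\|_*/\|v_j\|.$$

By Lemma 4(i), (9), and (12), the terms with $j\le(\alpha^*-\epsilon)t_*$ contribute $o_P(t_*)$ to $\|\Sigma^{1/2}K_{t_1}\|_*$. The remaining terms contribute at most a constant times $\epsilon t_*+1$ in expectation. Since $\epsilon$ is arbitrary,

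$$\|\Sigma^{1/2}K_{t_1}\|_*=o_P(t_*). \tag{15}$$

For $t\ge t_1$, write

$$z_t=y_t+\Sigma^{1/2}J_t,\qquad y_t:=Z(V_t)+\Sigma^{1/2}K_{t_1},\qquad J_t:=K_t-K_{t_1}.$$

Lemma 3 gives $\|Z(V_t)\|_*\le(1+o_P(1))\lambda t/S_t+o_P(1)\,t$, uniformly in $t\ge1$. Combine this with (12) and (15). For each $\epsilon>0$ there is $b(\epsilon)>0$ such that, with high probability,

$$\|y_t\|_*\le(1-b(\epsilon))\lambda t\qquad\text{for all }t\ge(\alpha^*+\epsilon)t_*. \tag{16}$$

*Feedback after the threshold.* We use the monotonicity argument familiar from reflected diffusions in convex sets (Tanaka, 1979). Suppose that $\|y_{t-1}\|_*\le\lambda(t-1)$. Then (6) gives

$$\langle v_t,z_{t-1}\rangle\ge\lambda(t-1)\Omega(v_t)\ge\langle v_t,y_{t-1}\rangle,$$

and hence $\langle\theta_t,J_{t-1}\rangle\ge0$. The residual $r_t$ is nonincreasing in $\chi_t$ and independent of $\chi_t'$, so $\mathbb E[r_t(\chi_t-\chi'_t)\mid\mathcal F_{t-1}]\le0$. It follows that

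$$\mathbb E\big[\|J_t\|^2\mid\mathcal F_{t-1}\big]\le\|J_{t-1}\|^2+4\nu. \tag{17}$$

Fix $0<\epsilon'<\epsilon$, and let $t_2:=\lceil(\alpha^*+\epsilon')t_*\rceil$. Let $\tau$ be the first $t\ge t_2$ with $\|y_t\|_*>\lambda t$. By (16), applied with $\epsilon'$, we have $\tau=\infty$ with high probability. By (17) and the inequality $t^{-2}+t^{-1}\le(t-1)^{-1}$, the process

$$\|J_{\min(t,\tau)}\|^2/t^2+4\nu/t,\qquad t\ge t_2,$$

is a nonnegative supermartingale. Minkowski's inequality gives $\mathbb E\|J_{t_2}\|^2\le4\nu(t_2-t_1)^2$. Ville's inequality therefore yields

$$\limsup_{N\to\infty}\ \mathbb P\Big(\sup_{t\ge t_2}\frac{\sqrt{C_0}\,\|J_t\|}{t}>\lambda b(\epsilon)\Big)\le\frac{4\nu C_0}{\lambda^2b(\epsilon)^2}\Big(\frac{\epsilon'}{\alpha^*}\Big)^2 .$$

Outside this event, (16) gives $\|z_t\|_*\le\lambda t$, and so $v_{t+1}=0$, for all $t\ge(\alpha^*+\epsilon)t_*$. Letting $\epsilon'\downarrow0$ with $\epsilon$ fixed completes the proof. ∎

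Substituting $\nu=\frac12$ and $\nu_0=\frac14$ gives the following values.

**Corollary 7** *For logistic regression, $T^-$ and $T^+$ are asymptotic in probability to*

$$\frac{1+\sqrt{9-16\kappa}}4\cdot\frac{\ln N}{\lambda^2},\qquad \frac{p}{2\lambda^2},\qquad \frac{2d}{\lambda^2}$$

*in cases (a), (b), and (c) of Lemma 1, respectively.*

### 4.2 The Full Sign Pattern

When all features are standard Gaussian, the same threshold governs the entire sign pattern, including the informative components.

**Theorem 8** *Consider $\ell_1$-regularized logistic regression with features $u\sim\mathcal N(0,I_{k+N})$. Let the conditional law of the label $y$ be any fixed function of the first $k$ features. Put $\mu:=\frac12\mathbb E[yu]$, and assume the nondegeneracy condition $|\mu_i|\ne\lambda$ for all $i$. Let $\gamma\ge\gamma_0>0$, with $\kappa$ as in Lemma 1(a). Then the first $t\ge1$ with $\operatorname{sgn}w_{t+1}=\operatorname{sgn}w^*$, and the last $t$ at which this equality fails, are both given by (4), with $o_P(1)$ in place of $o(1)$.*

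**Proof** We have $\ell(m)=-m/2+\ln(2\cosh(m/2))$. Gaussian integration by parts gives

$$\nabla f(w)+\mu=\tfrac12\mathbb E\big[\tanh(\langle w,u\rangle/2)\,u\big]=\vartheta(w)\,w,\qquad 0<\vartheta(w)\le\tfrac14 .$$

In particular, each entry of $\vartheta(w)w$ is at most $\frac12$ in absolute value. The optimality condition shows that $w_i^*$ has the sign of $\mu_i$ if $|\mu_i|>\lambda$, and vanishes otherwise. By Corollary 7, it suffices to show that each component $i\le k$ has the correct sign at all times after some $O_P(1)$ time.

Write

$$p_t:=-t[\bar g_t]_i=t\mu_i-\sum_{l\le t}\vartheta(w_l)[w_l]_i+M_t.$$

The martingale $M_t$ has increments that are conditionally sub-Gaussian with an absolute constant. Azuma's inequality bounds the probability of $|M_t-M_j|>\epsilon(t-j+\sqrt t)$ by $2\exp(-c'\epsilon^2\sqrt t)$, where $c'>0$ is absolute. These bounds are summable over $0\le j\le t$ and $t\ge1$. Hence, for all $t$ beyond an $O_P(1)$ time,

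$$|M_t-M_j|\le\epsilon(t-j+\sqrt t)\qquad\text{for all }0\le j\le t.$$

Suppose that $|\mu_i|<\lambda$. Let $j\le t$ be the last index with $p_j\le0$, where $p_0=0$. Then $[w_l]_i\ge0$ for $j+2\le l\le t$, so $p_t\le|\mu_i|t+\frac12+2\epsilon t$. The same bound holds for $-p_t$. For small $\epsilon$ and large $t$, we obtain $[w_{t+1}]_i=0$.

Suppose instead that $\delta:=\mu_i-\lambda>0$; the case $\mu_i<-\lambda$ is symmetric. Let $j\le t$ be the last index with $p_j-\lambda j\ge\delta\gamma_0\sqrt j$. Then $[w_l]_i\le\delta$ for $j+2\le l\le t$, so

$$p_t-\lambda t\ge\delta\gamma_0\sqrt j+\tfrac34\delta(t-j)-\tfrac12-\epsilon(t-j+\sqrt t).$$

Since $\sqrt t\le\sqrt j+(t-j)$, the right side is positive for small $\epsilon$ and large $t$. Thus $[w_{t+1}]_i>0$. ∎

## 5. Comparison with Batch Optimization

The batch method has a threshold of the same form, with $\nu^*$ in place of $\alpha^*$.

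**Theorem 9** *Let $t=\lfloor\alpha t_*\rfloor$ with $\alpha>0$ fixed. If $\alpha>\nu^*$, then with high probability (3) has a solution and all its solutions lie in $\mathcal M$. If $\alpha<\nu^*$, then with high probability no solution lies in $\mathcal M$.*

**Proof** Let $(\hat a,0)$ minimize (3) over $\mathcal M$, and let $\hat r_j$ be its residuals. By convexity, uniqueness of $a^*$, and the uniform law of large numbers, $\hat a$ exists for large $t$, converges to $a^*$, and satisfies $\frac1t\sum_j\hat r_j^2\to\nu^*$.

These residuals are independent of the $\zeta_j$. Gaussian concentration gives

$$\Big\|\sum_{j\le t}\hat r_j\zeta_j\Big\|_*=\big(\sqrt{\nu^*}+o_P(1)\big)\,\omega\sqrt t=\big(\sqrt{\nu^*/\alpha}+o_P(1)\big)\lambda t.$$

Some point of $\mathcal M$ solves (3) if and only if $(\hat a,0)$ does. This happens if and only if the left side is at most $\lambda t$. The gradient of the smooth convex term in (3) is the same at all solutions, so strict inequality forces $v=0$ in every solution. ∎

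**Corollary 10** *For logistic regression, $\nu^*\le\frac14-\frac12\psi(a^*)$. If $\psi(a^*)>0$, the ratio $\alpha^*/\nu^*$ of the RDA threshold to the batch threshold therefore exceeds $1$ for every $s_0$, and it exceeds $2$ when $s_0=1$.*

**Proof** Let $m=\langle a^*,x\rangle$ and $r=-\ell'(m)$, so that $m=\ln\frac{1-r}{r}$. The function $q(r)=\frac1{4r}-r-\frac12\ln\frac{1-r}r$ vanishes at $\frac12$, and

$$q'(r)=\frac{(2r-1)(2r^2-r+1)}{4r^2(1-r)}.$$

Hence $q\ge0$, which means $r^2\le\frac14-\frac12rm$. Optimality gives $\mathbb E[rx]\in\partial\psi(a^*)$, so $\mathbb E[rm]\ge\psi(a^*)$. This proves the bound on $\nu^*$. Finally, (5) gives $\alpha^*\ge\frac14$, and $\alpha^*=\frac12$ when $s_0=1$. ∎

For $\ell_1$ regularization, every sequence of damping constants has a subsequence covered by Lemma 1(a). Thus no choice of $\gamma$ attains the batch threshold when $w^*\ne0$.

The ratio can be arbitrarily large. Take one informative feature equal to the label, with $\lambda<\frac12$. Then $\nu^*=\lambda^2$, so the batch threshold is $2\ln N$, while RDA needs at least $(1-o_P(1))\ln N/(2\lambda^2)$ samples.

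## 6. General Losses and Features

The exact constant relies on the model of Section 2. The order of magnitude holds much more widely.

Let $w$ consist of $m$ matrix blocks, in each of which the numbers of rows and columns add up to at most $d$. Let $\|w\|_1$ be the sum of all singular values of all blocks, and let $\|w\|_\infty$ be the largest one. Then $\Psi=\lambda\|\cdot\|_1$ includes the $\ell_1$, group $\ell_1$, and nuclear norms. Put $\Lambda:=\ln m+3d$. The next assumption replaces Assumptions 1 and 2.

**Assumption 3** *The function $f\ge0$ is convex, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|\le G$. For all $w$ and $u$,*

$$\mathbb E\exp\langle\nabla F(w;\xi)-\nabla f(w),u\rangle\le\exp(\sigma^2\|u\|^2/2).$$

Here $G$ and $L$ refer to the expected loss. For logistic regression, $G$, $L$, and $\sigma$ depend only on the sub-Gaussian norm of the feature vector.

Let $w^*$ be a minimizer. If a block of $w^*$ has rank $r$, the $r$ largest singular values of the same block of $\nabla f(w^*)$ equal $\lambda$. Nondegeneracy means that all the other singular values are at most $\lambda-\delta$, for some $\delta>0$.

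**Theorem 11** *Suppose that Assumption 3 holds. There is a constant $C$, depending only on $\lambda,\gamma,G,L,\sigma$, and $f(0)$, with the following property. For $\epsilon,\eta\in(0,\frac12]$, with probability at least $1-\eta$, all*

$$t\ge C\big(\Lambda\,\epsilon^{-2}\ln(1/\epsilon)+\epsilon^{-4}\ln(1/\eta)\big)$$

*satisfy*

$$\|\bar g_t-\nabla f(w^*)\|_\infty\le\epsilon,\qquad \frac1t\sum_{j\le t}\min\{1,\phi(w_j)-\phi(w^*)\}\le\epsilon^2 .$$

*If $w^*$ is nondegenerate and $\epsilon\le\delta$, then for these $t$ no block of $w_{t+1}$ has larger rank than the same block of $w^*$.*

**Proof** See Appendix B. ∎

For the $\ell_1$ norm, this says that the iterates stay in the subspace defined by the zeros of $w^*$ after $O(\ln n)$ steps. No irrepresentability condition is needed.

## 7. Conclusion

Manifold identification by RDA has a sharp threshold in high dimension. With a fixed damping constant, the threshold is set by the residuals of random guessing, while the batch threshold is set by the residuals of the solution. For logistic regression this costs more than a factor of two in samples, and heavier damping recovers only part of the loss.

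The exact constant is proved for fixed $k$ and $\lambda$, with Gaussian irrelevant features that are independent of the informative ones. Losses with unbounded derivative, such as least squares, are not covered.

## Appendix A. Proof: Uniform Gaussian Estimates

**Proof (Lemma 3)** As functions of $\Sigma^{-1/2}\zeta$, both $\|\zeta\|_*$ and the distance from $\zeta$ to a fixed set are $\sqrt{C_0}$-Lipschitz. Each deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2C_0)}$.

Fix a small $\eta>0$, and cover $[\omega^{-1},\omega^3]$ by the $O(\ln\omega)$ intervals with endpoints $u_i=(1+\eta)^i/\omega$. Apply concentration, Lévy's maximal inequality (Ledoux and Talagrand, 1991), and a union bound. With high probability, the following hold for every $i$:

- $\|Y(u_i)\|_*\le(1+\epsilon/2)\omega$;
- $\operatorname{dist}(Y(u_i),(s\pm\epsilon)\omega\mathbb B)$ is within $\omega$ of $\rho(s\pm\epsilon)$;
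- $\|Z(u)-Z(u_i)\|_*\le2\omega\sqrt{\eta u_i}$ for $u\in[u_i,u_{i+1}]$.

For such $u$ we get $\|Y(u)-Y(u_i)\|_*\le(2\sqrt\eta+2\eta)\omega\le\epsilon\omega/2$. The first two claims follow, since $\|y-y'\|_*\le\epsilon\omega$ implies

$$\operatorname{dist}(y',(s+\epsilon)\omega\mathbb B)\le\operatorname{dist}(y,s\omega\mathbb B)\le\operatorname{dist}(y',(s-\epsilon)\omega\mathbb B).$$

By time inversion, $Z(u)/u$ is a Brownian motion of covariance $\Sigma$ evaluated at time $1/u$. Doob's inequality gives $\mathbb P(\sup_{u\ge\omega^3}\|Z(u)\|_*/u>\epsilon)\le\omega^{-1/2}/\epsilon$, which tends to zero. ∎

## Appendix B. Proof: The General Bound

The notation of this appendix is local, and $C$ denotes constants of the kind allowed in Theorem 11. We regard $w$ as a block-diagonal matrix. Steinhardt et al. (2014) confine the noise term in a regret bound to a small set of coordinates. We use a matrix version of that idea, and we truncate the iterates in the analysis to absorb the initial dense phase.

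**Proof (Theorem 11)** Let $e_t=g_t-\nabla f(w_t)$, and let $\bar e_t$ be the average of $e_1,\dots,e_t$. Put $g^*=\nabla f(w^*)$, $y=\ln(5/\eta)$, and $D=f(0)/\lambda$. Then $\|w^*\|\le\|w^*\|_1\le D$.

*Step 1: bounded rank.* Quarter-nets of the unit spheres give at most $m9^d\le e^\Lambda$ unit rank-one matrices $u$ such that $\|e\|_\infty\le2\max_u\langle e,u\rangle$ for all $e$ (Vershynin, 2018, Section 4.4). Ville's inequality, applied to the exponential supermartingale for each $u$, gives

$$\mathbb P\big(\|\bar e_t\|_\infty>\epsilon'\text{ for some }t\ge t'\big)\le\exp\big(\Lambda-\epsilon'^2t'/(8\sigma^2)\big). \tag{18}$$

Let $t_0=\lceil(1+128\sigma^2/\lambda^2)(\Lambda+y)\rceil$. Except with probability $e^{-y}$, we have $\|\bar e_t\|_\infty\le\lambda/4$ for all $t\ge t_0$. We work on this event.

Since $\|\bar g_t-\bar e_t\|\le G$, Weyl's inequality shows that $\bar g_t$ has at most $k:=16G^2/\lambda^2$ singular values above $\lambda/2$. Let $P$ and $Q$ project onto the corresponding left and right singular spaces. Then $\Pi_tw:=PwQ$ is an orthogonal projection of rank at most $k^2$. (Whenever there are more than $k$ such singular values, set $\Pi_t=0$.)

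Let $u_t$ be $-\bar g_t$ with its singular values clipped at $\lambda$, and put $B_t(w):=\Psi(w)-\langle u_t,w\rangle\ge0$. The solution of (2) satisfies

$$-t\bar g_t=tu_t+\beta_tw_{t+1},\qquad B_t(w_{t+1})=0,\qquad \Pi_tw_{t+1}=w_{t+1}.$$

*Step 2: an inequality for the norm.* Expanding $w$ in its singular value decomposition and using the triangle inequality gives

$$\|PwQ\|_1+\|P^\perp wQ^\perp\|_1\le\|w\|_1,\qquad \|Pw\|_1^2+\|P^\perp w\|_1^2\le\|w\|_1^2.$$

Let $\Delta=\|w\|_1-\|PwQ\|_1$. We have $\langle u_t,w\rangle\le\lambda\|PwQ\|_1+\frac\lambda2\|P^\perp wQ^\perp\|_1$, so the first inequality gives $B_t(w)\ge\lambda\Delta/2$. The second, applied on the left and then on the right, gives $\|P^\perp w\|_1^2+\|PwQ^\perp\|_1^2\le2\|w\|_1\Delta$. Hence

$$\|w-\Pi_tw\|_1^2\le(8/\lambda)\,\|w\|_1B_t(w). \tag{19}$$

*Step 3: truncation.* Let $R=((G+2\lambda)D+1)/\lambda$, and let $\hat w_t$ be the projection of $w_t$ onto the Euclidean ball of radius $R$. Then $\|\hat w_{t+1}\|_1\le\sqrt kR$ for $t\ge t_0$. Define

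$$q_j:=\langle\nabla f(w_j),\hat w_j-w^*\rangle+\Psi(\hat w_j)-\Psi(w^*).$$

If $\|w_j\|\le R$, convexity gives $q_j\ge\phi(w_j)-\phi(w^*)$. In this case, cocoercivity of $\nabla f$ and optimality of $w^*$ also give $q_j\ge\|\nabla f(w_j)-g^*\|^2/L$. If $\|w_j\|>R$, the bound $\langle\nabla f(w_j),w_j\rangle\ge-f(0)$ gives $q_j\ge\lambda R-(G+2\lambda)D=1$. In both cases,

$$A_j:=\min\{1,\phi(w_j)-\phi(w^*)\}+\|\nabla f(w_j)-g^*\|^2\le C\min\{1,q_j\}. \tag{20}$$

*Step 4: regret of the truncated iterates.* Let $H_t$ be $t$ times the objective in (2). Up to an additive constant, $H_t(w)=tB_t(w)+\frac{\beta_t}2\|w-w_{t+1}\|^2$. Since $B_t(\hat w_{t+1})=0$, we have for $\|w\|\le R$ that

$$E_t(w):=H_t(w)-H_t(\hat w_{t+1})\ge tB_t(w)+\tfrac{\beta_t}2\|w-\hat w_{t+1}\|^2. \tag{21}$$

Evaluating $H_j-H_{j-1}$ at $w^*$ and at $\hat w_{j+1}$ gives

$$E_j(w^*)+q_j\le E_{j-1}(w^*)+\langle e_j,w^*-\hat w_j\rangle+I_j+\Psi(\hat w_j)-\Psi(\hat w_{j+1})+\tfrac12(\beta_j-\beta_{j-1})D^2,$$

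where $I_j:=\langle g_j,\hat w_j-\hat w_{j+1}\rangle-E_{j-1}(\hat w_{j+1})$.

For $j>t_0$, split $g_j$ into $\nabla f(w_j)+\Pi_{j-1}e_j$ and $e_j-\Pi_{j-1}e_j$. The second part is orthogonal to $\hat w_j$. By (19), it contributes at most $C\|e_j\|_\infty B_{j-1}(\hat w_{j+1})^{1/2}$ to the inner product. Young's inequality and (21) then give

$$I_j\le\frac{G^2+\|\Pi_{j-1}e_j\|^2}{\beta_{j-1}}+\frac{C\|e_j\|_\infty^2}{j-1}.$$

Also $E_{t_0}(w^*)\le Ct_0$, because $\|\bar g_{t_0}\|_\infty\le G+\lambda/4$. Summing over $j$,

$$\sum_{j=t_0+1}^tq_j\le C(t_0+\sqrt t)+\sum_{j=t_0+1}^t\Big[\langle e_j,w^*-\hat w_j\rangle+\frac{\|\Pi_{j-1}e_j\|^2}{\gamma\sqrt{j-1}}+\frac{C\|e_j\|_\infty^2}{j-1}\Big]. \tag{22}$$

*Step 5: concentration.* Integrate the bound of Assumption 3 against a Gaussian vector $u$, and use the net from Step 1. Conditionally on the past, we obtain

$$\mathbb E\exp\frac{\|\Pi_{j-1}e_j\|^2}{4\sigma^2}\le2^{k^2/2},\qquad \mathbb E\exp\frac{\|e_j\|_\infty^2}{16\sigma^2}\le\sqrt2\,e^\Lambda .$$

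Fix $\theta\in(0,1]$. Apply Ville's inequality to each of the three sums in (22), using exponent $\theta$ for the first sum and Jensen's inequality for the weights in the other two. Except with probability $3e^{-y}$, their total is at most $C[\theta t+y/\theta+\sqrt t+\Lambda(1+\ln(t/t_0))]$ for all $t\ge t_0$. By (20),

$$\frac1t\sum_{j\le t}A_j\le C\Big[\theta+\frac y{\theta t}+\frac1{\sqrt t}+\frac{t_0}t\Big(1+\ln\frac t{t_0}\Big)\Big].$$

Take $\theta$ to be a small multiple of $\epsilon^2$. For $t$ in the stated range, the right side is then at most $\epsilon^2/4$. This proves the bound on the objective values, and Jensen's inequality gives $\|\bar g_t-\bar e_t-g^*\|\le\epsilon/2$.

By (18), $\|\bar e_t\|_\infty\le\epsilon/2$ throughout that range, except with probability $e^{-y}$. The total failure probability is at most $5e^{-y}=\eta$. Finally, the rank of a block of $w_{t+1}$ is the number of singular values above $\lambda$ in that block of $\bar g_t$, so the last claim follows from Weyl's inequality. ∎
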